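# A Network-Independent Local Convergence Theory for the Newton Method in Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The equality-constrained Newton method for minimum cost network flow obtains each step from a discrete Poisson equation. Standard estimates of its region of quadratic convergence deteriorate as the network becomes larger or less well connected. This paper shows that the dependence on the network can be removed. We assume that the second derivative of each edge cost is positive at the starting flow and, divided by its value there, is $L$-Lipschitz within distance $1/(26L)$. If a scaled $\ell_1$ norm of the residual is at most $1/(104L)$, unit steps converge quadratically on every connected graph, however unequal the edge curvatures are. Small errors in the Poisson equation produce an error neighborhood that is also independent of the graph. When the same smoothness condition holds along a sequence of optimal flows, we obtain network-independent guarantees for tracking and continuation. The main tool is a quadratic inequality for electrical flows with an absolute constant. Its exponent is sharp: with Hölder instead of Lipschitz second derivatives, an arbitrarily small supply can produce an arbitrarily large second iterate.

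## I. INTRODUCTION

Newton-type methods are attractive for network optimization because their steps can be computed by local averaging. Jadbabaie, Ozdaglar and Zargham [1] developed this approach for minimizing a sum of convex edge costs subject to flow conservation. They proved quadratic convergence to an error neighborhood once the Euclidean norm of the residual is below $1/(2M^2L_0)$. Here $L_0$ is a Lipschitz constant for the Hessian, and $M$ bounds the inverse of the primal-dual Jacobian. The constant $M$ is at least the reciprocal of the smallest positive eigenvalue of a weighted graph Laplacian. On a cycle with $N$ nodes and unit curvatures, the threshold is therefore of order at most $N^{-4}/L_0$.

The time needed to solve a Poisson equation by averaging certainly depends on the graph. We ask whether the region in which unit Newton steps converge quadratically must depend on it too.

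Later analyses of distributed Newton methods use similar global constants [2], [3], [4], or self-concordance [5]. Affine-invariant and generalized self-concordant theory [6], [7] removes $M$, but its usual form requires the Newton step to be short in an energy or Euclidean norm. Sending $t$ units along a path with $N$ edges gives a step of length $t\sqrt N$. An analysis in the maximum norm avoids this factor but introduces the largest absolute row sum of the transfer current matrix. That quantity is logarithmic on unweighted expanders [8], and can be of order $\sqrt E$ on unweighted graphs with $E$ edges [9].

Two observations suggest that more is true. Optimal flows obey sensitivity bounds that do not involve the graph [10], and damped Newton iteration counts show little dependence on size in experiments [11]. The sensitivity bounds, however, rely on the absence of directed cycles in the difference of two optimal flows. A Newton step from a feasible flow is a circulation, so this argument does not control the iterates.

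Our main contribution is a norm on flows in which the Newton remainder is bounded with an absolute constant. Under a relative Lipschitz condition on each edge (Assumption 1), it gives a region of quadratic convergence and an error neighborhood that depend only on the Lipschitz constant (Proposition 6). If the condition holds along the optimal flows, one step per period tracks slowly drifting supplies. This bounds the number of steps for a large change of supply in terms of its $\ell_1$ norm (Proposition 7). These results count Poisson equations, not communication rounds.

A special case of the underlying estimate may be of independent interest. On every connected weighted graph, if $u$ is the electrical flow with supply $\rho$ and $\Pi$ is the transfer current matrix, then
$$\sum_l|\Pi_{el}|\,u_l^2\le 24\,\|\rho\|_1^2\qquad\text{for every edge }e.\tag{1}$$
No exponent below two admits a graph-independent bound (Proposition 8). The localization theorem of Schild, Rao and Srivastava [9], sharpened in [12], is a different estimate. It bounds the spectral norm of the symmetrized matrix $|\Pi|$, with a logarithmic dependence on $N$.

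Two ideas in the proof have precedents. Norms defined by Hardy-type inequalities are used for equations with quadratic gradient terms in Euclidean space [13], where explicit kernel estimates are available. In place of such estimates we use a two-particle potential, related to Glimm's interaction functional [14] and to the potential for regular branching programs in [15]. The ground state substitution, the Caccioppoli estimates and the Newton–Kantorovich argument below are standard.

Section II describes the problem and the method. Section III constructs the norm, and Section IV contains the convergence analysis. Section V shows that the Lipschitz exponent is sharp. Section VI concludes.

**Basic Notation and Notions:**

We write $x^T$ for the transpose of $x$, $\mathbf 1$ for the all-one vector, and $\delta_i$ for the $i$-th unit vector. Products, squares, absolute values and inequalities of vectors are componentwise. A node vector $\rho$ is *balanced* if $\mathbf 1^T\rho=0$. A norm is *monotone* if $|u|\le|v|$ implies $\|u\|\le\|v\|$. The pseudoinverse of $\Lambda$ is $\Lambda^\dagger$.

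## II. MINIMUM COST NETWORK OPTIMIZATION PROBLEM

Consider a directed graph with $N$ nodes, $E$ edges and no loops, whose underlying undirected graph is connected. Its incidence matrix $A$ has entry $1$ at the tail and $-1$ at the head of each edge. Each edge has a convex cost $\phi_e$ defined on an interval. For a balanced supply $b$, the problem is
$$\text{minimize}\quad f(x)=\sum_e\phi_e(x_e)\qquad\text{subject to}\quad Ax=b.\tag{2}$$

### A. Equality-Constrained Newton Method

Let $H(x)=\nabla^2f(x)$. The inexact method with unit stepsize is $x_{k+1}=x_k+d_k$, where
$$H(x_k)d_k+A^T\nu_{k+1}=-\nabla f(x_k)+\epsilon_k^{\rm d},\qquad Ad_k=b-Ax_k+\epsilon_k^{\rm p}.\tag{3}$$
Eliminating $d_k$ gives a Poisson equation for $\nu_{k+1}$ with Laplacian $AH(x_k)^{-1}A^T$. If only the solution of this equation is truncated, then $\epsilon_k^{\rm d}=0$ and $\epsilon_k^{\rm p}$ is its residual. The step is *exact* if both errors vanish.

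We use the following condition at a flow $\bar x$, which need not be feasible.

**Assumption 1:** There is a constant $L>0$ such that, for every edge $e$, the cost $\phi_e$ is twice continuously differentiable near the interval $I_e=\{s:|s-\bar x_e|\le1/(26L)\}$, the curvature $R_e=\phi_e''(\bar x_e)$ is positive, and
$$|\phi_e''(s)-\phi_e''(t)|\le L\,R_e\,|s-t|\qquad\text{for all }s,t\in I_e.$$

Each edge can check this condition separately, and the ratios $R_e/R_l$ are unrestricted. If $\phi_e''>0$ and $|\phi_e'''|\le\ell\phi_e''$ on $\mathbb R$, it holds at every flow with $L=2\ell$. The cost $\phi(s)=1-\sqrt{1-s^2}$ of [1] satisfies $|(\log\phi'')'(s)|\le 3/(2-2|s|)$. For this cost the condition holds with $L=2/(1-\|\bar x\|_\infty)$.

### B. Electrical Flows

We regard $R=\operatorname{diag}(R_e)$ as a matrix of resistances and define
$$\Lambda=AR^{-1}A^T,\qquad Q=R^{-1}A^T\Lambda^\dagger,\qquad \Pi=QA,\qquad P=I-\Pi.$$
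For balanced $\rho$, the vector $Q\rho$ is the electrical flow with supply $\rho$. The matrix $P$ projects onto circulations. We have $AQ\rho=\rho$, $AP=0$ and $PR^{-1}A^T=0$.

Replace each edge $e$ by a segment of length $R_e$, and let $\mathbb M$ be the resulting metric graph. Integrals without a specified measure are over $\mathbb M$ with respect to length. The symbol $\partial$ denotes the derivative along each edge from head to tail. An edge vector is a function constant on each edge. A node vector $p$ is extended linearly along edges, so that $\partial p=R^{-1}A^Tp$.

For Lipschitz functions on $\mathbb M$, put $D(\chi,\psi)=\int\partial\chi\,\partial\psi$ and $D(\chi)=D(\chi,\chi)$. For every edge vector $u$ and every Lipschitz $\psi$,
$$\int u\,\partial\psi=\sum_i(Au)_i\,\psi(i).\tag{4}$$

## III. A NORM FOR NETWORK FLOWS

In this section the resistances are arbitrary positive numbers. Fix a node $o$ and a probability vector $\alpha$ on the nodes with positive entries. Let $g$ solve
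$$\Lambda g=\alpha-\delta_o,\qquad g(o)=0.$$
By the maximum principle, $g>0$ on $\mathbb M\setminus\{o\}$. The total current entering $o$ is at most one, so
$$g(i)\le R_e\qquad\text{if the edge }e\text{ joins }i\text{ and }o.\tag{5}$$

For an edge vector $u$, let $[u]=[u]_{\alpha,o}$ be the least nonnegative constant such that
$$\int\frac{u^2\chi^2}{g^2}\le[u]^2D(\chi)\qquad\text{for all Lipschitz }\chi\text{ with }\chi(o)=0.\tag{6}$$
This constant is finite by Hardy's inequality on the edges at $o$, and $[\cdot]$ is a monotone norm. It suffices to check (6) for $\chi$ vanishing near $o$. Indeed, we can replace $\chi$ by $\max\{|\chi|-\varepsilon,0\}$ and let $\varepsilon\downarrow0$.

### A. Basic Relation

The next proposition converts the Hardy inequality (6) into an estimate for the gradient of a Green's function.

**Proposition 1:** Let $i\ne o$, and let $h$ solve $\Lambda h=\delta_i-\delta_o$ with $h(o)=0$. For every edge vector $u$,
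$$\int u^2\,|\partial h|\le6\,[u]^2\,g(i).$$

*Proof:* We construct test functions for (6), indexed by $s>0$, whose energies are controlled by the derivative of a bounded function of $s$. The maximum principle gives $0\le h\le h(i)$.

Let $G_s=sg/(s+g)$, and define a positive measure on $\mathbb M$ by
$$m_s=\sum_j\frac{s^2\alpha_j}{(s+g(j))^2}\,\delta_j+\frac{2s^2(\partial g)^2}{(s+g)^3}\,dy,$$
where $dy$ is length measure. If $\psi$ is Lipschitz and $\psi(o)=0$, applying (4) to $\partial g$ and $s^2\psi/(s+g)^2$ gives
$$D(G_s,\psi)=\int\psi\,dm_s.\tag{7}$$
Applying (4) to $\partial g$ and $1-s^2/(s+g)^2$ shows that $m_s$ has total mass one. Its density with respect to $\alpha+(\partial g)^2dy$ is smooth in $s$, and $m_s/s^2$ decreases in $s$. Hence the signed measure $\dot m_s=dm_s/ds$ satisfies $\dot m_s\le(2/s)m_s$.

For $0\le t\le h(i)$, put
$$w_s(t)=\int\min\{h,t\}\,d\dot m_s.$$
This function is Lipschitz in $t$, with $w_s'(t)=\dot m_s(\{h>t\})$ almost everywhere. Since $dG_s/ds=G_s^2/s^2$, Eq. (7) yields $w_s(t)=s^{-2}D(G_s^2,\min\{h,t\})$.

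Suppose that $t$ is not the value of $h$ at a node, and integrate by parts on $\{h<t\}$. This set does not contain $i$, the function $G_s$ vanishes at $o$, and $h$ is harmonic at its other nodes. Only the boundary terms remain:
$$s^2w_s(t)=\sum_{y:\,h(y)=t}|\partial h(y)|\,G_s(y)^2.\tag{8}$$
In particular, $w_s\ge0$ everywhere by continuity, and $s^2w_s(h)\ge|\partial h|\,G_s^2$ almost everywhere on $\mathbb M$.

We now introduce the two-particle potential
$$\Gamma(s)=\iint\min\{h(y),h(y')\}\,dm_s(y)\,dm_s(y').$$
By (7) and (4),
$$0\le\Gamma(s)\le\int h\,dm_s=D(G_s,h)=G_s(i)\le g(i).\tag{9}$$
Differentiation gives $\Gamma'(s)=2\int w_s(h)\,dm_s\ge0$. Moreover, because $w_s\ge0$,
$$\int_0^{h(i)}w_s'(t)^2dt=\iint\min\{h(y),h(y')\}\,d\dot m_s\,d\dot m_s=\int w_s(h)\,d\dot m_s\le\frac{\Gamma'(s)}{s}.\tag{10}$$

For $\varepsilon>0$, take $\chi=G_s\sqrt{w_s(h)+\varepsilon}$. This function is Lipschitz and vanishes at $o$. We estimate separately the two terms that the product rule gives for $\partial\chi$. Since $(\partial G_s)^2dy=s^4(\partial g)^2(s+g)^{-4}dy\le(s/2)\,dm_s$, we have
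$$\int(\partial G_s)^2\,(w_s(h)+\varepsilon)\le\frac{s\Gamma'(s)}4+\frac{s\varepsilon}2.$$
The other term vanishes on edges where $h$ is constant. On the remaining edges, the change of variable $t=h(y)$ and Eqs. (8) and (10) give
$$\int\frac{G_s^2\,w_s'(h)^2(\partial h)^2}{4(w_s(h)+\varepsilon)}=\int_0^{h(i)}\frac{s^2w_s(t)\,w_s'(t)^2}{4(w_s(t)+\varepsilon)}\,dt\le\frac{s\Gamma'(s)}4.$$
Therefore $D(\chi)\le s\Gamma'(s)+s\varepsilon$.

We substitute $\chi$ in (6), use $\chi^2\ge G_s^4|\partial h|/s^2$, let $\varepsilon\downarrow0$ and divide by $s$. This gives
$$\int u^2\,|\partial h|\,\frac{s\,g^2}{(s+g)^4}\le[u]^2\,\Gamma'(s).$$
For $g>0$, we have $\int_0^\infty sg^2(s+g)^{-4}ds=1/6$. Integration over $s$ and Eq. (9) complete the proof. ∎

### B. The Quadratic Estimate

We next show that electrical flows, and projections of products of flows, satisfy (6).

**Proposition 2:** Let $p$ be a node vector with $p(o)=0$.

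(a) If $|(\Lambda p)_i|\le\alpha_i$ for all $i\ne o$, then $|p|\le g$ and $[\partial p]\le2$.

(b) If $\partial p=\Pi\theta$ and $|\theta|\le|u||v|$, then
$$|p|\le6[u][v]\,g,\qquad[P\theta]\le\big(\|u\|_\infty+12[u]\big)[v].$$

*Proof:* Let $\chi$ be Lipschitz and vanish near $o$, and put $\omega=\chi/g$. Expanding the derivative and using (4), we obtain
$$D(\chi)=\int g^2(\partial\omega)^2+D(g,g\omega^2)=\|g\,\partial\omega\|_{L^2}^2+\sum_i\alpha_i\,g(i)\,\omega(i)^2.\tag{11}$$

(a) The maximum principle applied to $g\pm p$ gives $|p|\le g$. Applying (4) to $\partial p$ and $p\omega^2$ then yields
$$\|\omega\,\partial p\|_{L^2}^2\le2\|\omega\,\partial p\|_{L^2}\|g\,\partial\omega\|_{L^2}+\sum_i\alpha_i\,g(i)\,\omega(i)^2.$$
Completing the square and using (11), we find $\|\omega\,\partial p\|_{L^2}\le2D(\chi)^{1/2}$.

(b) Let $z=P\theta=\theta-\partial p$, so that $Az=0$. With $h$ as in Proposition 1, Eq. (4) gives $p(i)=D(h,p)=\int\theta\,\partial h$. By the Cauchy–Schwarz inequality and Proposition 1, $|p(i)|\le6[u][v]g(i)$. This bound extends along the edges by linearity.

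Next, (4) gives $\int z\,\partial(p\omega^2)=0$, that is,
$$\int\omega^2z^2=\int\omega^2z\,\theta+2\int\omega z\,p\,\partial\omega.$$
Hence $\|\omega z\|_{L^2}\le\|\omega\theta\|_{L^2}+2\|p\,\partial\omega\|_{L^2}$. The first term is at most $\|u\|_\infty[v]D(\chi)^{1/2}$. By (11), the second is at most $12[u][v]D(\chi)^{1/2}$. ∎

Letting the node $o$ vary, define
$$\|u\|_\alpha=\max\Big\{\|u\|_\infty,\ \max_o\,[u]_{\alpha,o}\Big\}.$$
We call these norms and the Euclidean norm the *basic* norms. We combine them by setting
$$\|u\|_*^2=\inf\Big\{\sum_j\|u^{(j)}\|_{(j)}^2:\ u^2\le\sum_j(u^{(j)})^2\Big\},$$
where the sums are finite and each $\|\cdot\|_{(j)}$ is a basic norm. This is a monotone norm. The triangle inequality follows from $(u+v)^2\le u^2/\lambda+v^2/(1-\lambda)$ by optimizing over $\lambda\in(0,1)$. We also have
$$\|u\|_\infty\le\|u\|_*\le\|u\|_2.$$

**Proposition 3:** The following hold on every connected graph with positive resistances.

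(a) If $\rho$ is balanced and $|\rho|\le\alpha$, then $\|Q\rho\|_\alpha\le2$.

(b) For balanced $\rho$ and any $\theta$, we have $\|Q\rho\|_*\le2\|\rho\|_1$ and $\|P\theta\|_*\le5\|\theta\|_1$.

(c) Let $\|\cdot\|$ be $\|\cdot\|_*$ or any $\|\cdot\|_\alpha$. If $|\theta|\le|u||v|$, then
$$\|P\theta\|\le13\,\|u\|\,\|v\|.\tag{12}$$

*Proof:* By (5), a bound $|p|\le Cg$ implies $|\partial p|\le C$ on the edges at $o$. Changing $o$ changes $p$ only by a constant. Applying Proposition 2 at every $o$ therefore gives $\|Q\rho\|_\infty\le1$ in case (a), and
$$\|\Pi\theta\|_\infty\le6\,\|u\|_\alpha\|v\|_\alpha\tag{13}$$
in case (c). Together with the bounds on $[\cdot]$ in Proposition 2, this proves (a), and (c) for $\|\cdot\|_\alpha$.

If $\|\rho\|_1<1$, there is a positive probability vector $\alpha\ge|\rho|$. The first bound in (b) thus follows from (a) by scaling. The second follows from $P\theta=\theta-QA\theta$, since $\|\theta\|_*\le\|\theta\|_1$ and $\|A\theta\|_1\le2\|\theta\|_1$.

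To prove (c) for $\|\cdot\|_*$, assume $\|u\|_*=\|v\|_*=1$. For any $\varepsilon>0$, there are vectors $u^{(j)}$ with
$$|\theta|\le\frac{u^2+v^2}2\le\sum_j(u^{(j)})^2,\qquad\sum_j\|u^{(j)}\|_{(j)}^2\le1+\varepsilon.$$
Split $\theta=\sum_j\theta^{(j)}$ with $|\theta^{(j)}|\le(u^{(j)})^2$. Then $\|P\theta^{(j)}\|_*\le13\|u^{(j)}\|_{(j)}^2$, by (b) for a Euclidean term and by the case already proved for the other terms. Summing over $j$ and letting $\varepsilon\downarrow0$ proves (12). ∎

Inequality (1) follows from (13) and part (a) by scaling, with $u=v=Q\rho$ and $\theta_l=\operatorname{sign}(\Pi_{el})u_l^2$.

### C. Change of Resistances

When the supply moves, so do the curvatures. We will need to compare the corresponding norms.

**Proposition 4:** Let $\tilde R_e=R_e(1+\sigma_e)$, where $\|\sigma\|_\alpha\le1/50$. The norm $\|\cdot\|_\alpha$ defined by $\tilde R$ is at most twice the one defined by $R$.

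*Proof:* Fix $o$. Let $\tilde g$ be the potential corresponding to $g$ for the resistances $\tilde R$, and let $v=\tilde R^{-1}A^T\tilde g$. On $\mathbb M$, we have $\partial\tilde g=v+\sigma v$ and $\Pi v=Q(\alpha-\delta_o)=\partial g$. It follows that
$$\partial(\tilde g-g)=\Pi(\sigma v),\qquad v=\partial g-P(\sigma v).$$
Proposition 2 gives $[v]\le2+\frac{13}{50}[v]$, so $[v]\le100/37$. It then gives $|\tilde g-g|\le\frac{12}{37}g$, and hence $\tilde g\ge\frac23g$.

Identify the two metric graphs affinely on each edge. The new length measure is at most $51/50$ times the old one, and the old energy $D(\chi)$ is at most $51/50$ times the new one. Thus the constant $[u]$ in (6) increases by a factor of at most $\frac32\cdot\frac{51}{50}<2$. ∎

## IV. INEXACT NEWTON METHOD

### A. One Newton Step

Let Assumption 1 hold at $\bar x$, and take $R=H(\bar x)$. We measure progress through the function
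$$F(x)=PR^{-1}\nabla f(x)+Q(Ax-b),\qquad \nabla F(x)=I+P\big(R^{-1}H(x)-I\big),$$
where $\nabla F$ denotes the Jacobian. Since $AF(x)=Ax-b$, the equation $F(x)=0$ holds exactly when $Ax=b$ and $\nabla f(x)$ lies in the range of $A^T$. These are the optimality conditions for (2).

Apply $PR^{-1}$ to the first equation in (3), apply $Q$ to the second, and add. This gives
$$\nabla F(x_k)\,d_k=-F(x_k)+\xi_k,\qquad\xi_k=PR^{-1}\epsilon_k^{\rm d}+Q\epsilon_k^{\rm p}.\tag{14}$$

**Proposition 5:** Let Assumption 1 hold at $\bar x$. Let $\|\cdot\|$ be $\|\cdot\|_*$ or any $\|\cdot\|_\alpha$, put $K=13L$, and let $\mathcal B=\{x:\|x-\bar x\|\le1/(2K)\}$.

(a) If $\|F(\bar x)\|\le\eta\le1/(8K)$, then (2) has a unique solution $x^*$, and $\|x^*-\bar x\|\le2\eta$.

(b) If $x_k,x^*\in\mathcal B$ and $F(x^*)=0$, then
$$\|x_{k+1}-x^*\|\le K\|x_k-x^*\|^2+2\|\xi_k\|.$$

*Proof:* Every $x\in\mathcal B$ satisfies $x_e\in I_e$. For $x,y\in\mathcal B$, Assumption 1 gives $|R^{-1}(H(x)-H(y))v|\le L|x-y||v|$. By (12),
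$$\|\nabla F(x)-\nabla F(y)\|\le K\|x-y\|$$
in the induced operator norm. Since $\nabla F(\bar x)=I$, we have $\|\nabla F(x)^{-1}\|\le2$ on $\mathcal B$.

For (a), the map $x\mapsto x-F(x)$ has Lipschitz constant at most $2K\eta\le1/4$ on the ball of radius $2\eta$ about $\bar x$, and it moves the center by at most $\eta$. It is therefore a contraction of this ball into itself. Its fixed point $x^*$ solves (2). The solution is unique because $f$ is convex, and strictly convex near $x^*$.

For (b), Eq. (14) gives
$$\nabla F(x_k)(x_{k+1}-x^*)=F(x^*)-F(x_k)-\nabla F(x_k)(x^*-x_k)+\xi_k.$$
The right side has norm at most $\frac K2\|x_k-x^*\|^2+\|\xi_k\|$. ∎

### B. Convergence Rate for the Local Convergence Phase

We can now answer the question of Section I.

**Proposition 6:** Let Assumption 1 hold at $x_0$, and let $R=H(x_0)$. Suppose that, for some $\nu_0$,
$$5\|R^{-1}(\nabla f(x_0)+A^T\nu_0)\|_1+2\|Ax_0-b\|_1\le\eta\le\frac1{104L}.\tag{15}$$
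Suppose also that the errors in (3) satisfy
$$5\|R^{-1}\epsilon_k^{\rm d}\|_1+2\|\epsilon_k^{\rm p}\|_1\le\epsilon\le\frac1{208L}\qquad\text{for all }k.$$
Then (2) has a unique solution $x^*$, the iterates remain in the intervals $I_e$, and
$$\|x_k-x^*\|_\infty\le\|x_k-x^*\|_*\le\frac{(26L\eta)^{2^k}}{13L}+4\epsilon\qquad\text{for all }k\ge0.\tag{16}$$
The same conclusion holds if the left side of (15) is replaced by $\|d\|_*$, where $d$ is the exact Newton step at $x_0$.

*Proof:* Take $\bar x=x_0$ and the norm $\|\cdot\|_*$. By (14), $d=-F(x_0)$. Since $PR^{-1}A^T=0$, Proposition 3(b) shows that $\|d\|_*$ is at most the left side of (15). It also gives $\|\xi_k\|_*\le\epsilon$. Proposition 5(a) provides $x^*$ with $\|x^*-x_0\|_*\le2\eta$.

Put $a_k=K\|x_k-x^*\|_*$ and $q_k=(2K\eta)^{2^k}$, so that $a_0\le q_0\le1/4$. If $a_k\le1/4$, then $x_k\in\mathcal B$, and Proposition 5(b) gives
$$a_{k+1}\le a_k^2+2K\epsilon\le\tfrac1{16}+\tfrac18<\tfrac14.$$
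Thus all iterates lie in $\mathcal B$. Furthermore,
$$a_{k+1}-q_{k+1}\le(a_k-q_k)(a_k+q_k)+2K\epsilon.$$
Since $0\le a_k+q_k\le1/2$, induction yields $a_k-q_k\le4K\epsilon$, which is (16). ∎

Because $\|d\|_*\le\|d\|_2$, the last assertion also covers a first step that is short in the Euclidean norm, with no condition on the ratios of the curvatures.

Among conditions on the supply alone, the $\ell_1$ condition is best possible up to a constant. For the cost $1-\sqrt{1-s^2}$ and $x_0=0$, Proposition 6 applies on every connected graph when $\|b\|_1\le1/416$. Any supply with $\|b\|_1>2$ is infeasible on a path that has all its sources before its sinks.

Independent random changes of supply can be much larger in total. Suppose that $x_0$ is optimal for $b_0$ and that $b=b_0+\sum_j\pm\rho^{(j)}$, with balanced $\rho^{(j)}$ and independent fair signs. Then $d=\sum_j\pm Q\rho^{(j)}$. Hoeffding's inequality and a union bound give $d^2\le2\ln(2E/\beta)\sum_j(Q\rho^{(j)})^2$ with probability at least $1-\beta$. On this event, the definition of $\|\cdot\|_*$ and Proposition 3(b) yield
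$$\|d\|_*^2\le8\ln(2E/\beta)\sum_j\|\rho^{(j)}\|_1^2.$$

### C. Tracking and Continuation

We next allow the supply to move arbitrarily far, in small increments.

**Proposition 7:** Let $b_0,b_1,\dots$ be balanced supplies with
$$\|b_{k+1}-b_k\|_1\le\mu,\qquad0<\mu\le\frac1{2600L}.$$
Suppose that $x_0$ is optimal for $b_0$, and that Assumption 1 holds with constant $L$ at every flow that is optimal for one of the $b_k$. Let $x_{k+1}$ be obtained from $x_k$ by one exact unit step for the supply $b_{k+1}$. Then each $b_k$ has a unique optimal flow $x_k^*$, and
$$\|x_k-x_k^*\|_\infty\le1300L\mu^2\qquad\text{for all }k.$$
If $b_k=b_m$ for all $k\ge m$, then $\|x_{m+j}-x_m^*\|_\infty\le200^{-2^j}/(13L)$ for all $j\ge0$.

*Proof:* Let $\alpha^{(0)}$ be uniform. Let $\alpha^{(k+1)}$ be the average of $\alpha^{(k)}$ and a probability vector that dominates $|b_{k+1}-b_k|/\mu$. For the resistances $H(x_k^*)$, write $\|\cdot\|_k$ for the norm defined by $\alpha^{(k)}$ and $\|\cdot\|_k'$ for the norm defined by $\alpha^{(k+1)}$. Since $\alpha^{(k+1)}\ge\alpha^{(k)}/2$, the potentials $g$ decrease by at most a factor of two. Hence $\|\cdot\|_k'\le2\|\cdot\|_k$.

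We prove by induction that $x_k^*$ exists and $\|x_k-x_k^*\|_k\le\mu$. This holds for $k=0$. Given it for $k$, apply Proposition 5 with $\bar x=x_k^*$, supply $b_{k+1}$ and norm $\|\cdot\|_k'$. We have $F(x_k^*)=Q(b_k-b_{k+1})$, which has norm at most $4\mu$ by Proposition 3(a). Thus $x_{k+1}^*$ exists, is unique, and satisfies
$$\|x_{k+1}^*-x_k^*\|_k'\le8\mu.$$
Also $\|x_k-x_k^*\|_k'\le2\mu$. Both $x_k$ and $x_{k+1}^*$ lie in $\mathcal B$, so
$$\|x_{k+1}-x_{k+1}^*\|_k'\le K(10\mu)^2=1300L\mu^2\le\mu/2.$$
This implies the stated bound in the maximum norm.

The relative change $\sigma$ of the resistances satisfies $|\sigma|\le L|x_{k+1}^*-x_k^*|$, so $\|\sigma\|_k'\le8L\mu<1/50$. Proposition 4 gives $\|x_{k+1}-x_{k+1}^*\|_{k+1}\le\mu$, completing the induction.

Finally, $K\|x_m-x_m^*\|_m\le1/200$. The last assertion follows by iterating Proposition 5(b) with $\bar x=x_m^*$. ∎

For example, suppose that $\phi_e''>0$ and $|\phi_e'''|\le(L/2)\phi_e''$ on $\mathbb R$, and that an optimal flow for $b_0$ is known. Move the supply from $b_0$ to any balanced $b$ in equal increments. For $0<\tau\le1/(2L)$, every edge flow is then within $\tau$ of its optimal value after
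$$\big\lceil2600L\|b-b_0\|_1\big\rceil+\Big\lceil\log_2\log_2\frac1{L\tau}\Big\rceil$$
exact Poisson solves. The procedure needs a bound on $\|b-b_0\|_1$ but no line search.

## V. SHARPNESS OF THE LIPSCHITZ CONDITION

In finite dimension, a Hölder continuous Hessian is enough for local superlinear convergence. It is not enough for a network-independent bound on the iterates.

**Proposition 8:** Let $0<\gamma<1$, $\eta>0$ and $B>0$.

(a) There are a connected weighted graph, an edge $e$ and an electrical flow $u=Q\rho$ with $\|\rho\|_1=2$ such that $\sum_l|\Pi_{el}||u_l|^{1+\gamma}\ge B$.

(b) There is an instance of (2) with $\|b\|_1=2\eta$ whose costs satisfy $\phi_l'(0)=0$ and, with $R_l=\phi_l''(0)>0$,
$$\tfrac12R_l\le\phi_l''\le\tfrac32R_l,\qquad|\phi_l''(s)-\phi_l''(t)|\le R_l|s-t|^\gamma\quad\text{on }\mathbb R,$$
such that $\|x^*\|_\infty\le\eta$, while two exact unit steps from $x_0=0$ give $\|x_2\|_\infty\ge B$.

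*Proof:* Let $n$ be a large multiple of $60$, let $T=n^2/120$, and put $c_j=\cos(2\pi j/n)$. The nodes are the pairs $(k,j)$ with $0\le k\le T$ and $j\in\mathbb Z_n$, together with two terminals $t_+$ and $t_-$. There are three kinds of edges.

- For $k<T$, *layer edges* of conductance $2^k$ lead from $(k,j)$ to $(k+1,j-1)$ and $(k+1,j+1)$.
- Edges of conductance $2^T(1\pm c_j/2)$ lead from $(T,j)$ to $t_\pm$.
- An edge $e$ of conductance $C$, chosen below, leads from $t_+$ to $t_-$.

Let $\rho$ equal $1/n$ at each node $(0,j)$, $-1/2$ at each terminal, and zero elsewhere. The electrical flow $u$ equals $1/(2n)$ on the layer edges, $(1\pm c_j/2)/(2n)$ on the edges from the last layer, and zero on $e$. Indeed, this flow has supply $\rho$ and is induced by a potential that is constant on each layer and equal at the two terminals.

We now estimate row $e$ of $\Pi$. Let $h(t_\pm)=\pm2$, with $h$ harmonic at the other nodes. Put $\kappa=\cos(2\pi/n)$. Then $h(k,j)=z_kc_j$, where
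$$z_0=\kappa z_1,\qquad3z_k=\kappa(z_{k-1}+2z_{k+1})\quad(0<k<T),\qquad3z_T=\kappa z_{T-1}+2.$$
These equations define a contraction of $[0,1]^{T+1}$, so their solution lies in that cube.

Set $z_{T+1}=1$ and $\Delta_k=z_{k+1}-z_k$. The equations imply $\Delta_0\le1-\kappa$ and $2\Delta_k\le\Delta_{k-1}+3(1-\kappa)$ for $1\le k\le T$. Thus $\Delta_k\le3(1-\kappa)\le60/n^2$, and $z_k\ge1/2$ for $k\ge1$. Pairing the two layer edges that leave each node, we obtain
$$\sum_{l\text{ layer}}|(A^Th)_l|\ge\frac T2\sum_j|c_{j+1}-c_{j-1}|=T\sin\frac{2\pi}n\sum_j\Big|\sin\frac{2\pi j}n\Big|\ge2T.$$

We have $\Lambda h=(4C+J)(\delta_{t_+}-\delta_{t_-})$, where $J>0$ is the current through the rest of the network and does not depend on $C$. Choose $C=J/4$. Then $\Pi_{el}=(A^Th)_l/8$, and
$$\sum_{l\text{ layer}}|\Pi_{el}|\ge\frac T4=\frac{n^2}{480}.\tag{17}$$
Since $n^2(2n)^{-1-\gamma}\to\infty$, this proves (a).

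For (b), let $R_l$ be the resistances just defined. Put $b=\eta\rho$, $\tau=\eta/(2n)$ and $\psi(s)=\max\{0,\min\{s,\tau-s\}\}$. On the layer edges, define the costs by $\phi_l(0)=\phi_l'(0)=0$ and
$$\phi_l''(s)=R_l\big(1+\operatorname{sign}(\Pi_{el})\,\psi(s)^\gamma\big).$$
On the other edges, use $R_ls^2/2$. The stated conditions on the costs hold for large $n$. The optimal flow runs from higher to lower potential, so it decomposes into paths from sources to sinks. Hence $\|x^*\|_\infty\le\eta$.

The first iterate is $x_1=\eta u$. At this flow, $H(x_1)=R$ and $R^{-1}\nabla f(x_1)=x_1+\theta$, where $\theta$ is supported on the layer edges and
$$\theta_l=\operatorname{sign}(\Pi_{el})\,\frac{2^{-\gamma}}{1+\gamma}\,\tau^{1+\gamma}.$$
The algebraic identity (14) gives $x_2=x_1-P\theta$. Both $x_1$ and $\theta$ vanish on $e$. By (17),
$$(x_2)_e=(\Pi\theta)_e\ge\frac{n^2}{1920}\Big(\frac\eta{2n}\Big)^{1+\gamma},$$
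which exceeds $B$ for large $n$. ∎

Part (b) concerns the size of the iterates and does not assert divergence. It shows that unit steps can violate any prescribed capacity on $e$, although the optimal flow is arbitrarily small on every edge.

## VI. CONCLUSIONS

For edge costs whose second derivatives satisfy the relative Lipschitz condition of Assumption 1, the Newton method has a region of quadratic convergence, measured by the $\ell_1$ norm of the scaled residual, that does not depend on the size, topology or relative curvatures of the network. The same holds for the error neighborhood caused by truncating the Poisson equation. The proof rests on the quadratic estimate (12), and the corresponding estimate fails for every smaller exponent. We have not optimized the constants, and we have not determined whether the linear dependence on $\|b-b_0\|_1$ in the continuation bound is necessary.
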